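# Directed Laplacian Networks with No Dense Controllability-Preserving Edge Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks whether a directed Laplacian network with positive weights can always be made dense without reducing the dimension of its strong structurally controllable subspace. Abbas, Shabbir, Yazıcıoğlu and Koutsoukos showed that the zero forcing bound on this dimension can always be preserved while at least half of all possible edges are present. We show that no such guarantee holds for the dimension itself. For all $k\ge1$ and $n\ge40k+3$, we construct a sparse network with $n$ nodes and two leaders whose distance-based bound is $8k+3$ and whose dimension is at least $9k+3$. Every augmentation with more than $62kn$ edges has dimension at most $8k+3$. Consequently, for $m\ge2$ leaders and $n\ge m+41$, an optimal dimension-preserving augmentation has only $\Theta(mn)$ edges in the worst case. A second construction gives, for each fixed $\varepsilon>0$, two-leader networks of dimension $\Omega(n)$ in which adding any one of a $1-\varepsilon$ fraction of the missing edges leaves dimension at most nine.

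**Index Terms—** Edge augmentation, strong structural controllability, Laplacian dynamics, graph distances.

## I. Introduction

Extra links make a multi-agent network more robust, but they can also make it harder to control. Abbas, Shabbir, Yazıcıoğlu and Koutsoukos [1] posed the problem of adding as many edges as possible to a directed Laplacian network without reducing the dimension of its strong structurally controllable subspace (SSCS). Because that dimension is difficult to compute, their algorithms preserve a lower bound on it, based either on zero forcing (ZF) [4] or on distances to the leaders [5]. For the ZF-based bound their solution is optimal, and it contains at least half of all possible edges whatever the input graph.

One might hope to improve these results by using sharper bounds, and ultimately the dimension itself. Our objective is to *show that in some networks, preserving even one dimension more than the distance-based bound rules out every dense augmentation.* This obstruction does not depend on the algorithm or its running time. The contributions are as follows.

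1) We construct two-leader networks with $n$ nodes whose dimension of SSCS exceeds the distance-based bound $8k+3$ by at least $k$. The bound can be preserved with $n^2-O(kn)$ edges, but no larger dimension can be preserved with more than $62kn$ edges (Theorem 3.4). Thus, reaching any fixed positive edge density can cost asymptotically at least one ninth of the dimension.

2) We determine the worst case of dimension-preserving augmentation up to an absolute constant. For $m\ge2$ leaders and $n\ge m+41$ nodes, it lies between $m(n-1)$ and $(2m+58)n$ edges (Corollary 3.5).

3) We show that the loss can be almost total if the added links may fail. In a second family with two leaders, most missing edges individually reduce the dimension from $\Omega(n)$ to at most nine (Theorem 4.3).

Besides [1], the closest work is that of Mousavi, Haeri and Mesbahi [3]. They treat networks that are completely controllable for all nonzero weights and arbitrary diagonal entries, and they also obtain a topology-independent optimum of at least half of all edges. Distance-based augmentation of undirected networks is studied in [2], and the two bounds are compared and combined in [6]. The optimality results of [1], [2] concern augmentations that retain a particular certificate, whereas our upper bound covers all augmentations. The survey [7] lists sharper certificates and the effect of edge additions among its open directions. To our knowledge, no directed family with a subquadratic optimum was previously known.

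Our examples are only partially controllable, and they rely on the positivity of the weights. Sign information has been used for strong structural controllability before, for instance in [8]. The idea of passing from a graph to all its supergraphs by the implicit function theorem comes from the strong Arnold property [9] and the nilpotent-Jacobian method [10].

## II. Preliminaries and Problem Description

A *network* is a loopless directed graph $G=(V,E)$ on $n$ nodes with a leader set $V_\ell=\{\ell_1,\dots,\ell_m\}$. The nodes in $F=V\setminus V_\ell$ are *followers*. If $(u,v)\in E$, then $v$ is an *out-neighbor* of $u$, and $u$ is influenced by $v$. An *augmentation* of $G$ is a network $(V,E')$ with $E'\supseteq E$ and the same leaders. We write $G+S$ for $(V,E\cup S)$.

### A. System Model

Given weights $w:E\to(0,\infty)$, the state evolves as

$$\dot x=-L_wx+B\mathbf u,\qquad (L_wx)_u=\sum_{(u,v)\in E}w(u,v)(x_u-x_v),$$

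where the $j$th column of $B$ is the unit vector of $\ell_j$.

### B. Strong Structural Controllability

The *dimension of SSCS* is

$$\gamma(G)=\min_w\ \operatorname{rank}\,[\,B\ \ L_wB\ \cdots\ L_w^{n-1}B\,].$$

In the ZF process, the leaders start black, and a black node with exactly one white in-neighbor turns that neighbor black. The final number of black nodes, $\zeta(G)$, is at most $\gamma(G)$ [4].

The *distance-to-leaders* (DL) vector of $v$ is $(d(v,\ell_1),\dots,d(v,\ell_m))$, where $d$ is directed distance. A sequence of DL vectors, each with a finite entry, is *pseudo-monotonically increasing* (PMI) if each vector has a coordinate in which it is strictly smaller than all later vectors. The greatest length $\delta(G)$ of such a sequence satisfies $\delta(G)\le\gamma(G)$; see [5] and [6, Theorem 2.2 and Remark 2.3].

### C. Problem Formulation

For $d\le\gamma(G)$, let $\mathrm{OPT}(G,d)$ be the largest number of edges in an augmentation $G'$ with $\gamma(G')\ge d$. This is the optimal value of the problem in [1]. Algorithm 1 of [1] shows that every network satisfies

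$$\mathrm{OPT}(G,\zeta(G))\ \ge\ n(n-1)-\sum_{i=1}^{\zeta(G)-m}(n-m-i)\ \ge\ \frac{n(n-1)}2. \tag{1}$$

**Problem.** How small can $\mathrm{OPT}(G,\gamma(G))$ be, and how much of $\gamma(G)$ may have to be given up to make $G$ dense?

### D. Transfer Functions of Followers

**Definition** *(Realization).* A realization of $G$ assigns a positive weight $w(u,v)$ to each edge leaving a follower, and an arbitrary real number $p_u$ to each follower $u$.

Let $P\in\mathbb R^{F\times F}$ have the numbers $p_u$ on its diagonal and the follower-to-follower weights off it. Let $Q\in\mathbb R^{F\times m}$ hold the follower-to-leader weights. Denote row $u$ of $(sI-P)^{-1}Q$ by $h_u(s)$, and put $h_{\ell_j}=e_j$, the $j$th unit row vector. The follower rows are strictly proper, and they are the unique solution of

$$(s-p_u)\,h_u=\sum_{(u,v)\in E}w(u,v)\,h_v,\qquad u\in F. \tag{2}$$

We write $h^{(j)}$ for the $j$th coordinate of $h$, and set

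$$W=\operatorname{span}_{\mathbb R}\{h_u:u\in F\}.$$

By (2), $sW\subseteq W+\mathbb R^m$. Hence, for $h\in W$ and any real polynomial $\chi$, the strictly proper part of $\chi h$ lies in $W$.

A row vector annihilates $(sI-P)^{-1}Q$ exactly when it annihilates every $P^iQ$. Therefore $\dim W$ is the dimension of the controllable subspace of $(P,Q)$. The next lemma uses the standard diagonal scaling of M-matrices [11].

**Lemma 2.1.** *Edges leaving leaders do not affect $\gamma(G)$. If every follower has a directed path to a leader, then $\gamma(G)=m+\min\dim W$, where the minimum is over all realizations.*

*Proof.* Laplacian weights give the realizations with $P\mathbf 1+Q\mathbf 1=0$. The controllable subspace of $(-L_w,B)$ is the smallest invariant subspace containing $\mathbb R^{V_\ell}$. A subspace $\mathbb R^{V_\ell}\oplus Y$ with $Y\subseteq\mathbb R^F$ is invariant exactly when $\operatorname{im}Q\subseteq Y$ and $PY\subseteq Y$. The controllability rank is therefore $m+\dim W$, which does not involve edges leaving leaders.

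Now take any realization. Choose $c'$ so that $P+c'I$ is entrywise nonnegative. For large $c$, the path assumption shows that

$$\mathbf y=(cI-P)^{-1}Q\mathbf 1=\sum_{i\ge0}\frac{(P+c'I)^iQ\mathbf 1}{(c+c')^{i+1}} \tag{3}$$

is entrywise positive. Put $\Lambda=\operatorname{diag}(\mathbf y)$, $P'=\Lambda^{-1}(P-cI)\Lambda$ and $Q'=\Lambda^{-1}Q$. This is a realization with the same controllability rank, and $P'\mathbf 1+Q'\mathbf 1=0$. ∎

Every network constructed below satisfies the path assumption, and so do its augmentations.

## III. Adding Edges beyond the Distance-based Bound

In this section, we construct a network with $\gamma(G)>\delta(G)$ and show that every sufficiently dense augmentation loses the whole difference.

### A. Construction

Fix $k\ge1$ and $n\ge40k+3$, and put $t=4k$. The network $G=G_{n,k}$ has two leaders $\ell_1,\ell_2$. Its followers are a node $\eta$, nodes $a_i,b_i,c_i,z_i$ for $1\le i\le t$, and a set $U$ of $N=n-4t-3\ge6t$ further nodes. With $a_0=\ell_1$, $b_0=\ell_2$ and $c_0=a_t$, the edges are as follows.

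| Node | Out-neighbors |
|---|---|
| $\eta$, and each $u\in U$ | $\ell_1,\ \ell_2$ |
| $a_i$ | $a_{i-1}$ |
| $b_i$ | $b_{i-1}$ |
| $c_i$ | $c_{i-1},\ \eta$ |
| $z_1$ | all nodes of $U$ |
| $z_i$, $i\ge2$ | $z_{i-1}$ |

There are $3N+5t+1<3n$ edges, and none lies inside $U$.

The idea is that the $a$-path and the $b$-path already supply $2t$ dimensions. The $z$-path can reuse them if those two paths share many poles, or if $U$ sends it a signal with many poles. The $c$-path makes the first option expensive. The second is expensive while $U$ has no internal edges, but it becomes free once $U$ has enough of them.

### B. Dimension of SSCS before Augmentation

In any realization, $h_\eta=(x,y)/(s-p_\eta)$ for some $x,y>0$. We use the linear map

$$\Phi(h)=y\,h^{(1)}-x\,h^{(2)}, \tag{4}$$

which satisfies $\Phi(h_\eta)=0$.

**Proposition 3.1.** $\gamma(G)\ge9k+3$.

*Proof.* Fix a realization, and define

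$$\alpha=\prod_{i=1}^t(s-p_{a_i}),\qquad \beta=\prod_{i=1}^t(s-p_{b_i}),\qquad \psi=\prod_{i=1}^t(s-p_{z_i}),\qquad \omega=\gcd(\alpha,\beta).$$

By (2), the rows $h_{a_i}$ and $h_{b_i}$ span the $2t$-dimensional space

$$M=\{(f_1/\alpha,\ f_2/\beta):\ \deg f_1,\deg f_2<t\}.$$

Let $q=\dim W-2t=\dim(W/M)$, and let $j$ be the number of distinct values among $p_u$, $u\in U$.

*Step 1: $\deg\omega\le q$.* Apply $\Phi$ to (2) along $a_1,\dots,a_t,c_1,\dots,c_t$. The image of the $i$th row in this list is a nonzero constant divided by a polynomial of degree $i$. Thus $\dim\Phi(W)\ge2t$. The kernel of $\Phi$ contains $(x,y)f/\omega\in M$ for every polynomial $f$ with $\deg f<\deg\omega$. Hence $\dim W\ge2t+\deg\omega$.

*Step 2: $j\le q+\deg\omega$.* For $u\in U$, the row $h_u$ is a positive vector divided by $s-p_u$. Choose one such row for each value $p_u$ that is not a root of $\omega$. This gives at least $j-\deg\omega$ rows. A nontrivial combination of them has a pole in both coordinates at one of the chosen values. An element of $M$ can have a pole in both coordinates only at a root of $\omega$. The chosen rows are therefore independent modulo $M$.

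*Step 3: $t+2\le q+j+\deg\omega$.* Let $\pi$ be the monic polynomial of degree $j$ whose roots are the distinct values $p_u$, $u\in U$. By (2) and positivity,

$$h_{z_t}=\frac{(f_1,f_2)}{\pi\psi}$$

for nonzero polynomials $f_1,f_2$ of degree $j-1$.

The strictly proper parts of $s^ih_{z_t}$, $0\le i\le q$, lie in $W$, so they are dependent modulo $M$. Hence there is a nonzero polynomial $\chi$ of degree at most $q$ such that the strictly proper part of $\chi h_{z_t}$ lies in $M$. It follows that $\pi\psi$ divides both $\chi f_1\alpha$ and $\chi f_2\beta$. By Bézout's identity, it divides $\chi f_1f_2\omega$. Comparing degrees gives

$$j+t\le q+2(j-1)+\deg\omega.$$

The three steps yield $t+2\le4q$, so $q\ge k+1$. By Lemma 2.1, $\gamma(G)\ge2+2t+k+1=9k+3$. ∎

### C. Dimension of SSCS after Augmentation

Let $u_1,\dots,u_{2t}$ be distinct nodes of $U$. Let $v_1,\dots,v_{2t}$ be nodes of $U\setminus\{u_1,\dots,u_{2t}\}$, not necessarily distinct. Put

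$$G_0=G+\{(u_i,v_i):1\le i\le2t\}.$$

We first give an explicit realization of $G_0$, and then perturb it to cover every augmentation of $G_0$.

**Proposition 3.2.** *The network $G_0$ has a realization with $\dim W=2t+1$.*

*Proof.* Set

$$p_{a_i}=i,\qquad p_{b_i}=p_{c_i}=-i,\qquad p_{z_i}=t+i,\qquad p_\eta=\sigma,$$

where $\sigma>2t$ will be large. Define $\alpha,\beta,\psi$ as before. All weights not specified below equal $1$. Let

$$g_0=\frac{(1,1)}{s-\sigma},\qquad g_i=\frac{e_1}{s-i},\qquad g_{t+i}=\frac{e_2}{s+i}\qquad(1\le i\le t),$$

and let $W_0$ be the span of these $2t+1$ vectors. Equivalently, $W_0$ consists of the strictly proper pairs whose denominators divide $(s-\sigma)\alpha$ and $(s-\sigma)\beta$, respectively, and whose two residues at $\sigma$ are equal. The rows of the nodes in

$$K=\{\eta,a_1,\dots,a_t,b_1,\dots,b_t\}$$

form a basis of $W_0$. We place all remaining rows in $W_0$.

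*The $c$-path.* Write $\kappa_i=w(c_i,\eta)$ and $\phi_i=(\sigma-s)h_{c_i}^{(1)}$. Equation (2) becomes

$$(s+i)\phi_i=\phi_{i-1}-\kappa_i.$$

Choose $\kappa_i=\phi_{i-1}(-i)$, so that the denominator of every $\phi_i$ divides $\alpha$. Then $\kappa_i$ is the divided difference of $\phi_0$ at $-1,\dots,-i$. Since $t$ is even,

$$\phi_0=\frac{\sigma-s}{\alpha}=\Big(1+\frac{\sigma-1}{1-s}\Big)\prod_{l=2}^t\frac1{l-s}.$$

This function and all its derivatives are positive for $s<1$. The mean value theorem for divided differences gives $\kappa_i>0$, so these weights are admissible.

By (2), the denominator of $h_{c_i}^{(2)}$ divides $(s-\sigma)\beta$, and

$$h_{c_i}^{(1)}-h_{c_i}^{(2)}=\frac1{\alpha\,(s+1)\cdots(s+i)}. \tag{5}$$

The right side has no pole at $\sigma$. Hence $h_{c_i}\in W_0$.

*The set $U$.* Consider

$$g=\frac{\psi(s)}{(s-\sigma)\psi(\sigma)}\left(\frac{\alpha(\sigma)}{\alpha(s)},\ \frac{\beta(\sigma)}{\beta(s)}\right)=g_0+\sum_{i=1}^{2t}\theta_ig_i,$$

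where the second expression is the partial fraction expansion. Every $\theta_i$ is nonzero, because $\psi$ is coprime to $\alpha\beta$. Since $\alpha,\beta,\psi$ are monic of equal degree, $\theta_i=O(1/\sigma)$. Fix $\sigma$ so large that $N|\theta_i|<1$ for all $i$.

For $u\in U\setminus\{u_1,\dots,u_{2t}\}$, set $p_u=\sigma$, which gives $h_u=g_0$. For $u_i$, write $g_i=e/(s-\lambda)$ with $e\in\{e_1,e_2\}$. Set $p_{u_i}=\lambda$ and $w(u_i,v_i)=\sigma-\lambda$, and let the two weights from $u_i$ to the leaders be the coordinates of $(1,1)+N\theta_ie$. These weights are positive, and (2) gives

$$h_{u_i}=g_0+N\theta_ig_i. \tag{6}$$

*The $z$-path.* Set $w(z_1,u)=1/N$ for all $u\in U$. The average of the rows $h_u$, $u\in U$, is $g$. Therefore

$$h_{z_i}=\frac{g}{\prod_{l\le i}(s-t-l)}.$$

The denominator here divides $\psi$, so $h_{z_i}\in W_0$. ∎

Adding edges can increase $\gamma$ as well as decrease it (see Remark 4.4). We must therefore show that further edges cannot restore the lost dimensions.

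**Proposition 3.3.** *Every augmentation $G'$ of $G_0$ satisfies $\gamma(G')\le2t+3$.*

*Proof.* Start from the realization in Proposition 3.2. Give weight $\varepsilon$ to every edge of $G'$ that leaves a follower and is not in $G_0$. Keep the original parameters of the nodes in $K$ fixed. For each $u\in F\setminus K$, treat the following as unknowns:

- the number $p_u$;
- the weights of the edges of $G_0$ leaving $u$;
- a row vector $x_u\in\mathbb R^K$.

Let $X\in\mathbb R^{F\times K}$ have these rows outside $K$ and the identity matrix in the rows indexed by $K$. Let $T$ and $C$ consist of the rows of $PX$ and $Q$ indexed by $K$, respectively. It suffices to solve

$$XT-PX=0,\qquad XC-Q=0 \tag{7}$$

with $\varepsilon>0$ and positive weights. Indeed, $\operatorname{im}X$ is then a $P$-invariant subspace of dimension $2t+1$ containing $\operatorname{im}Q$, and Lemma 2.1 applies. The rows of (7) indexed by $K$ hold by definition. The other rows are polynomial equations in $\varepsilon$ and the unknowns.

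*The equations at $\varepsilon=0$.* No edge of $G_0$ goes from $K$ to $F\setminus K$, so at $\varepsilon=0$ the matrices $T$ and $C$ do not depend on the unknowns. The matrix $R=(sI-T)^{-1}C$ has as its rows the basis $h_v$, $v\in K$, of $W_0$.

Identify $\mathbb R^K\times\mathbb R^2$ with $W_0^+=W_0\oplus\mathbb R^2$ by $(\xi,c)\mapsto\xi R+c$, and write $h_u=x_uR$. Since $sR=TR+C$, row $u$ of (7) becomes

$$(s-p_u)h_u-\sum_{(u,v)\in E(G_0)}w(u,v)h_v=0\quad\text{in }W_0^+, \tag{8}$$

with unknown $h_u\in W_0$. Proposition 3.2 supplies a solution. We show that the derivative with respect to the unknowns is surjective at this solution.

Order the equations and unknowns in blocks. First take the nodes of $U\setminus\{u_1,\dots,u_{2t}\}$, then the $u_i$, then $c_1,\dots,c_t$, each node being one block. The whole $z$-path is the last block. The derivative is block triangular, so it is enough to check each diagonal block. For a single node $u$, the image of the diagonal block is

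$$(s-p_u)W_0+\operatorname{span}\big(\{h_u\}\cup\{h_v:(u,v)\in E(G_0)\}\big). \tag{9}$$

*1) A node $u\in U$.* Both leaders are out-neighbors, so (9) contains $\mathbb R^2$. Modulo constants, multiplication by $s-p_u$ is diagonal in the basis $g_0,\dots,g_{2t}$. It annihilates only the basis vector with pole $p_u$. The coefficient of $h_u$ on that vector is nonzero, by $h_u=g_0$ or by (6). Thus (9) equals $W_0^+$.

*2) A node $c_i$.* The subspace $(s+i)W_0$ has codimension two in $W_0^+$, and it is annihilated by

$$f\mapsto\big(f^{(1)}(-i),\ \operatorname{Res}_{s=-i}f^{(2)}\big).$$

The image of $h_\eta$ has a nonzero first entry and a zero second entry. The image of $h_{c_i}$ has a nonzero second entry, by (5). These images are independent, so (9) again equals $W_0^+$.

*3) The $z$-path.* The rows $h_u$, $u\in U$, span $W_0$ by (6). Varying the weights $w(z_1,u)$ therefore changes $\sum_u w(z_1,u)h_u$ by an arbitrary element $y_0\in W_0$. Given $f_1,\dots,f_t\in W_0^+$, it suffices to find $y_0,\dots,y_t\in W_0$ with

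$$(s-t-i)\,y_i-y_{i-1}=f_i\qquad(1\le i\le t). \tag{10}$$

First solve (10) in strictly proper rational pairs, by setting $\hat y_0=0$ and $\hat y_i=(\hat y_{i-1}+f_i)/(s-t-i)$. At infinity, $h_{a_i}$ and $h_{b_i}$ have leading terms $s^{-i}e_1$ and $s^{-i}e_2$. We can therefore choose $y_t\in W_0$ with $y_t-\hat y_t=O(s^{-t-1})$.

Now define $y_{t-1},\dots,y_0$ backwards from (10). Then $y_i-\hat y_i=O(s^{-i-1})$, so every $y_i$ is strictly proper. If $y_i\in W_0$, then $y_{i-1}\in W_0^+$, and strict properness gives $y_{i-1}\in W_0$. This solves (10).

The derivative is thus surjective. By the implicit function theorem, (7) has solutions for all small $\varepsilon$, and they tend to the original solution as $\varepsilon\to0$. For small $\varepsilon>0$ all weights are positive, as required. ∎

### D. Number of Edges in an Optimal Augmentation

**Theorem 3.4.** *For all $k\ge1$ and $n\ge40k+3$, the two-leader network $G=G_{n,k}$ has fewer than $3n$ edges and satisfies $\delta(G)=8k+3$ and $\gamma(G)\ge9k+3$. Moreover,*

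$$\mathrm{OPT}(G,\delta(G))\ge(n-16k-3)(n-16k-4),$$

$$\mathrm{OPT}(G,\delta(G)+1)\le62kn.$$

*Proof.* Let $G'$ be an augmentation in which at least $6t$ nodes of $U$ have an out-neighbor in $U$. Take $6t$ such nodes, and choose one such edge for each. Any $i$ of these nodes span at most $i$ chosen edges. Every nonempty subgraph of the underlying undirected graph on these nodes therefore has a node of degree at most two, so that graph is 3-colorable.

Some color class contains $2t$ nodes, and their chosen out-neighbors lie outside the class. Thus $G'$ contains a graph of the form $G_0$. Proposition 3.3 gives $\gamma(G')\le8k+3$.

Consequently, an augmentation of dimension at least $8k+4$ has at most $6tn$ edges inside $U$. It has at most $2(4t+3)n$ other edges. Its total is at most $(56k+6)n\le62kn$.

The DL vectors of $a_i$, $b_i$ and $z_t$ are $(i,\infty)$, $(\infty,i)$ and $(t+1,t+1)$. Hence

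$$\ell_1,\ a_1,\dots,a_t,\ \ell_2,\ b_1,\dots,b_t,\ z_t$$

gives a PMI sequence of length $8k+3$. Let $G^*$ be obtained by adding all $N(N-1)$ edges inside $U$. This changes no DL vector. Since $N\ge6t$, the first part of the proof applies to $G^*$, and

$$8k+3\le\delta(G)=\delta(G^*)\le\gamma(G^*)\le8k+3.$$

This proves the value of $\delta(G)$ and both bounds on OPT. The bound on $\gamma(G)$ is Proposition 3.1. ∎

**Corollary 3.5.** *For $m\ge2$ and $n\ge m+41$,*

$$m(n-1)\ \le\ \min_G\ \mathrm{OPT}(G,\gamma(G))\ \le\ (2m+58)n,$$

*where the minimum is over networks with $n$ nodes and $m$ leaders.*

*Proof.* By Lemma 2.1, all edges leaving leaders can be added to any network. This gives the lower bound.

For the upper bound, take $G_{n-m+2,1}$ and add $m-2$ leaders, each an out-neighbor of every follower. Call the result $G$. Let $G'$ be any augmentation of $G$, possibly $G$ itself, and let $G''$ be obtained from $G'$ by deleting the new leaders. We claim that

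$$\gamma(G')=\gamma(G'')+m-2.$$

Deleting columns of $Q$ cannot increase the controllability rank, which gives one inequality. For the other, take a minimizing realization of $G''$. The positive vector (3) lies in its controllable subspace, because $(cI-P)^{-1}$ is a polynomial in $P$. Using this vector for every new column of $Q$ gives a realization of $G'$ with the same rank.

Thus $\gamma(G')\ge\gamma(G)$ implies $\gamma(G'')\ge12$. By Theorem 3.4, $G''$ then has at most $62n$ edges. At most $2(m-2)n$ edges meet the new leaders. ∎

**Remark 3.6.** Fix $0<\varepsilon<1$, let $n$ be large, and take $k=\lfloor\varepsilon n/62\rfloor$. Then $\gamma(G)=\Omega(\varepsilon n)$, and every augmentation with more than $\varepsilon n^2$ edges has dimension at most $(8/9+o(1))\gamma(G)$. Hence no method can guarantee both a fixed positive edge density and a fixed fraction above $8/9$ of the dimension.

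**Remark 3.7.** For $k=o(n)$, raising the required dimension from $\delta(G)$ to $\delta(G)+1$ changes the optimal edge density from $1-o(1)$ to $o(1)$. For example, take $n=10^4$ and $k=1$. More than $99.6$ million edges are compatible with dimension $11$, but at most $620{,}000$ are compatible with dimension $12$. Any lower bound on $\gamma$ that improves on $\delta$ for these networks must therefore give up the guarantee (1).

## IV. Adding Edges That May Fail

In this section, we require the dimension to be preserved whichever of the added links are working. The following definition adapts the additive edge sets of [3] to partial controllability.

**Definition** *(Additive Set).* A set $S$ of missing edges of $G$ is additive at level $d$ if $\gamma(G+S')\ge d$ for every $S'\subseteq S$.

The algorithms of [1] produce additive sets at the level of the bound they preserve. In every intermediate graph, the same forces remain valid in the ZF-based case, and the distances lie between their initial and final values in the distance-based case. We show that additive sets of quadratic size cannot always preserve even a fixed positive fraction of $\gamma$.

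### A. Construction

Fix $D\ge1$ and $n\ge D+9$. The network $H=H_{n,D}$ has leaders $\ell_1,\ell_2$, followers $\eta,c_1,c_2,c_3,z_1,\dots,z_D$, and a set $U$ of $n-D-6\ge3$ further followers. Its $2n-7$ edges are as follows.

| Node | Out-neighbors |
|---|---|
| each $u\in U$ | $\ell_1$ |
| $\eta$ | $\ell_1,\ \ell_2$ |
| $c_1$ | $\ell_2,\ c_3$ |
| $c_i$, $i=2,3$ | $c_{i-1}$ |
| $z_1$ | $c_1$ and all nodes of $U$ |
| $z_i$, $i\ge2$ | $z_{i-1},\ \eta$ |

In every realization, we can write $(s-p_{z_1})h_{z_1}=(g,\tau)$. The scalar function $g$ comes from $U$, and $\tau$ comes from the directed triangle on $c_1,c_2,c_3$. The dimension depends on whether these two functions can be proportional.

### B. Effect of a Single Edge

**Proposition 4.1.** $\gamma(H)\ge D+3$.

*Proof.* Fix a realization. Put $p=p_{c_1}$ and $\pi=(s-p_{c_2})(s-p_{c_3})$. By (2), there are positive numbers $\rho_u,\rho,\kappa$ such that, for large $s$,

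$$g=\sum_{u\in U}\frac{\rho_u}{s-p_u}=\sum_{i\ge0}\frac{\sum_u\rho_u(p_u-p)^i}{(s-p)^{i+1}},$$

$$\tau=\frac{\rho\,\pi}{(s-p)\pi-\kappa}=\frac{\rho}{s-p}+\frac{\rho\kappa}{(s-p)^4}+O(s^{-5}).$$

Suppose that $g$ is a positive multiple of $\tau$. The coefficient of $(s-p)^{-3}$ gives $\sum_u\rho_u(p_u-p)^2=0$, so every $p_u$ equals $p$. Then $g$ has no term in $(s-p)^{-4}$, a contradiction.

With $\Phi$ as in (4), it follows that $\Phi(h_{z_1})\ne0$. For $i\ge2$,

$$\Phi(h_{z_i})=\frac{w(z_i,z_{i-1})}{s-p_{z_i}}\,\Phi(h_{z_{i-1}}).$$

These $D$ functions vanish to different orders at infinity, so they are independent. The kernel of $\Phi$ contains $h_\eta\ne0$. Hence $\dim W\ge D+1$, and Lemma 2.1 applies. ∎

**Proposition 4.2.** *For all distinct $u,v\in U$, we have $\gamma(H+\{(u,v)\})\le9$.*

*Proof.* All weights not specified below equal $1$. Set $p_{c_1}=0$, $p_{c_2}=\sqrt7$, $p_{c_3}=-\sqrt7$ and $w(c_1,c_3)=6$. With $\chi=s^3-7s-6=(s+1)(s+2)(s-3)$, this gives

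$$\tau=\frac{s^2-7}{\chi}=\frac{3/2}{s+1}-\frac{3/5}{s+2}+\frac{1/10}{s-3}.$$

Set $p_v=-1$, $p_u=-2$ and $w(u,v)=2$, and give every other node of $U$ the diagonal value $3$. Then

$$h_v=\frac{e_1}{s+1},\qquad h_u=\Big(\frac2{s+1}-\frac1{s+2}\Big)e_1.$$

Let $z_1$ put weight $3/5$ on $u$, weight $3/10$ on $v$, and positive weights of total $1/10$ on the rest of $U$. Then $g=\tau$.

Set $p_\eta=p_{z_1}=0$. We arrange inductively that $h_{z_i}=f_i\cdot(1,1)$, where the denominator of $f_i$ divides $s\chi$ and $s^2f_i(s)$ has a finite positive limit at infinity. This holds for $f_1=\tau/s$.

Given $f_{i-1}$, choose $p_{z_i}<-2$ so negative that $f_{i-1}(p_{z_i})>0$. Set $w(z_i,\eta)=-p_{z_i}f_{i-1}(p_{z_i})>0$. In

$$f_i=\frac{f_{i-1}+w(z_i,\eta)/s}{s-p_{z_i}},$$

the numerator vanishes at $p_{z_i}$, so no new pole appears. Also, $s^2f_i\to w(z_i,\eta)>0$. This completes the induction.

Every follower row now lies in the span of $(1,1)/s$ and the six vectors $s^ie_j/\chi$ with $0\le i\le2$ and $j\in\{1,2\}$. Thus $\dim W\le7$. ∎

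**Theorem 4.3.** *For all $D\ge1$ and $n\ge D+9$, the two-leader network $H_{n,D}$ has $2n-7$ edges and dimension of SSCS at least $D+3$. For at least a $1-2(D+6)/n$ fraction of its missing edges, adding that edge alone gives dimension at most $9$. Every additive set at a level $d\ge10$ has at most $2(D+6)n$ edges.*

*Proof.* All edges inside $U$ are missing, and at most $2(D+6)(n-1)$ of the $n(n-1)$ possible edges have an end outside $U$. The claims follow from Propositions 4.1 and 4.2. ∎

For fixed $0<\varepsilon<1$ and large $n$, the choice $D=\lfloor\varepsilon n/2\rfloor-6$ gives the collapse from $\Omega(n)$ to at most nine for a $1-\varepsilon$ fraction of the missing edges. If instead $D\to\infty$ with $D=o(n)$, additive sets of size $\Omega(n^2)$ can guarantee only a vanishing fraction of the dimension.

**Remark 4.4.** Theorem 4.3 concerns additive sets and does not bound OPT. Add all edges inside $U$ together with the edge $(z_1,\ell_1)$. Then $g$ has a positive limit at infinity while $\tau$ tends to zero, so the last part of the proof of Proposition 4.1 again gives dimension at least $D+3$. In particular, $\mathrm{OPT}(H_{n,7},10)=n^2-O(n)$, although additive sets at level $10$ have at most $26n$ edges. Proposition 3.3 excludes this kind of recovery for $G_{n,k}$.

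## V. Conclusion

The ZF-based bound can always be preserved with at least half of all possible edges present. For $m\ge2$ leaders and $n\ge m+41$, we showed that preserving the dimension of SSCS itself allows only $\Theta(mn)$ edges in the worst case. In the two-leader networks $G_{n,k}$ with $k=o(n)$, the distance-based bound is exactly the largest dimension that survives dense augmentation, although the original dimension is larger by a constant factor. If the added links may fail, no fixed positive fraction of the dimension can be guaranteed at positive density.

We do not claim that the constant $8/9$ is optimal. It remains open whether every network has an augmentation with $\Omega(n^2)$ edges, not necessarily additive, that retains some fixed positive fraction of its dimension.
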